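# Geometry Reconstruction from Euclidean Distances at the Degrees-of-Freedom Limit for Deterministic, Ill-Conditioned Configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A configuration of $n$ points in $\mathbb R^r$ has about $rn$ degrees of freedom. In experiments, non-convex methods reconstruct even ill-conditioned configurations from barely more random distances than this, while the known guarantees require a large multiple of $rn\log n$. We close this gap without a probabilistic model for the points. We give a polynomial-time algorithm that succeeds as soon as $(1+\varepsilon)rn$ distances have been revealed and every point occurs in $r+1$ of them. It applies to every fixed configuration that satisfies a thin-shell condition and a general position condition. The dimension, coherence and condition number may be as large as $\exp((\log n)^c)$, and the last two do not affect the sample size. In this range, samples from any unknown log-concave distribution are reconstructed within a factor $1+\varepsilon$ of the information-theoretic threshold. The main tool is an exactly unbiased message passing operator, whose analysis replaces Gaussian state evolution by one variance inequality.

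## 1 Introduction

Euclidean Distance Geometry (EDG) asks for the positions of points when some of their distances are known. It underlies molecular conformation, sensor network localization and manifold learning. Distances are costly to measure in these applications, so one wants to know how few are enough.

**Problem 1.** Let $p_1,\dots,p_n\in\mathbb R^r$ be fixed, unknown points with centroid zero, and let $D_{ij}=\|p_i-p_j\|^2$. The pairs $\{i,j\}$ and their values $D_{ij}$ are revealed in uniformly random order. Reconstruct the points, up to an isometry, from the first $m$ pairs.

There are two obstructions.

- If $m<rn-r(r+1)/2$, then almost every configuration can be deformed without changing the revealed distances [AR78].
- If a point of a configuration in general position has at most $r$ revealed distances, then it can be reflected in a hyperplane through its neighbors.

We write $m_{\deg}$ for the first time at which every point has $r+1$ revealed distances.

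Ghosh, Tasissa and Kümmerle [GTK24] measure $m$ by the *oversampling factor* $\rho\approx m/(rn)$. They prove local convergence of the non-convex method MatrixIRLS for $m\ge C\nu rn\log n$, where $\nu$ is a coherence parameter. Their experiments suggest that much more is possible: configurations with condition number $10^5$ are recovered at $\rho=1.5$. This raises the question whether an efficient algorithm can work for every $\rho>1$, knowing neither the distribution nor the shape of the point cloud.

### 1.1 Our Contribution

We show that it can. Theorem 4.3 gives recovery in polynomial time at
$$m_*=\max\{\lceil(1+\varepsilon)rn\rceil,\ m_{\deg}\}.$$
For $r\ge4\log n$, a Chernoff bound shows that $m_*=\lceil(1+\varepsilon)rn\rceil$ with high probability. The configuration is deterministic, and only the sampling and the algorithm are random.

The proof rests on the following mechanism. Suppose that each point has $k$ neighbors, and that we can predict the distance matrix with squared error $v$ in each direction. Using this prediction as a control variate, we can multiply by the distance matrix without bias and with noise variance about $vr/(k-r)$ (Theorem 4.6). A power iteration at this noise level gives a new prediction whose error is about the same as the noise. The error therefore contracts when $k>2r$, which is the condition $\rho>1$.

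Two further devices let us repeat this step on a single sample. Directions that have just become visible are found inside a small computable subspace, using only $n$ new distances. They are then passed on through one random bit per point, whose law depends on the past only through a small matrix.

## 2 Related Work

**Efficient recovery.** Tasissa and Lai [TL18] proved that nuclear norm minimization solves Problem 1 with $O(\nu rn\log^2n)$ samples. Li and Sun [LS25] proved global convergence of a projected gradient method with $O(\mu^2r^3\kappa^2n\log n)$ samples, for coherence $\mu$ and condition number $\kappa$. For matrix completion under incoherence, the optimal order is now known [Har26, YCT+26], and non-convex methods nearly attain it [CLY26]. All these bounds exceed the number of parameters by at least a logarithmic factor.

**Uniqueness.** For generic points, Lew, Nevo, Peled and Raz [LNPR22] proved uniqueness at time $m_{\deg}$ in fixed dimension. Peled and Peleg [PP24] showed that the two obstructions above govern growing dimensions. These results do not give an efficient algorithm. Our last step, which extends a large determined set by graph expansion, follows theirs.

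**Message passing.** Kabashima et al. [KKM+14] predicted by non-rigorous methods that message passing reaches the counting bound for matrices with Gaussian factors. Least squares messages on directed edges are studied in [GM16, OK21]. Non-backtracking spectral methods give weak recovery [BCN23], and weak recovery followed by a computation on trees appears in [MNS16]. We also borrow cross-fitting [CCD+18], the noisy power method [HP14], and description-length arguments for data reuse [DFH+15].

## 3 Cross-Fitted Propagation for Euclidean Distance Geometry

Fix $\varepsilon\in(0,1]$ and $\gamma\in(0,1/4]$. With a small absolute constant $c_0>0$, put
$$\Lambda=(\log n)^{c_0\gamma},\quad K=e^{15\Lambda},\quad \sigma=\varepsilon/30,\quad R=r+2,\quad \bar r=\max\{R,\lceil0.1\log n\rceil\},$$
$$k=\lceil(2+\varepsilon/2)\bar r\rceil,\quad \ell=\lceil\Lambda^2\rceil,\quad s_*=\lceil70\sigma^{-1}\log K\rceil,\quad \mu=\Big(\frac{1-8\sigma}{1-4\sigma}\Big)^{\ell/4}.$$
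Oversampling enters through the inequality
$$R/(k-R)\le1-10\sigma.\tag{1}$$

From the revealed pairs we simulate independent uniform *draws* from $[n]^2$. Each draw is, with the appropriate probabilities, a diagonal pair, a pair seen before, or the next revealed pair with a random orientation. A *batch of intensity* $\lambda$ consists of Poisson$(\lambda n)$ new draws. It gives each vertex an independent list of Poisson$(\lambda)$ uniform partners. Let $G$ be the undirected multigraph formed by a batch of intensity $(1+\varepsilon/2)\bar r$.

**Definition 3.1 (Computation trees).** Give each edge of $G$ an independent random priority, and each vertex independent uniform signs $\zeta\in\{\pm1\}^k$. The tree $\mathcal T_i$ has root $i$ and depth $s_*\ell+1$. The children of a node are the ends of its $k$ edges of highest priority, excluding the edge to its parent. We call $i$ *void* if the ball of this radius around $i$ contains a cycle or a vertex of degree at most $k$.

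A *tree function* $g$ is a function of a rooted tree and the data on it. We write $g_j$ for its value on the subtree of the $j$-th child. We set $g(\mathcal T_i)=0$ for void $i$, and $\widehat{\mathbb E}g=\frac1n\sum_ig(\mathcal T_i)$.

The algorithm works with a matrix $Y$, defined in Step 1 below, whose entries are known on all drawn pairs.

**Definition 3.2 (Propagation operator).** Let $v>0$, and let $w$ be a tree function with values in $\mathbb R^R$. Let $y_j$ be the entry of $Y$ between the root and child $j$. Put
$$\beta_j=\arg\min_\beta\sum_{l\ne j}(y_l-w_l^\top\beta)^2$$
if $\sum_{l\ne j}w_lw_l^\top\succeq I$, and $\beta_j=0$ otherwise. Using the signs $\zeta$ of the root, define
$$\bar\beta=\frac1k\sum_j\beta_j,\qquad \omega_j=\frac{y_j-w_j^\top\beta_j}{k}+\sqrt{\frac{\sigma v}{k}}\,\zeta_j,$$
$$\mathcal L_0g=\sum_{j=1}^k\omega_jg_j,\qquad \widehat{\mathcal L}g=\mathcal L_0g+\widehat{\mathbb E}[gw^\top]\,\bar\beta .$$

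**Algorithm 1.**

1. **Initialize.** Rescale so that the first drawn $D_{ij}$ equals $e^{-10\Lambda}$. Draw uniform signs $\varsigma_i$ and put $Y_{ij}=D_{ij}+(\varsigma_i+\varsigma_j)/3$. Set $v=1$ and $w=(\zeta_1,\dots,\zeta_R)$.
2. **Repeat the following stage $s_*$ times.**
   - **(a) Search space.** If $j$ has depth $\ell$ in $\mathcal T_i$, let $T_{ij}$ be the product of the weights $\omega$ on the path from $i$ to $j$, divided by $((1-4\sigma)v)^{\ell/2}$. All other entries of $T$ are zero. Take the left singular vectors of $T$ with singular value at least $\mu$. Add the $\ell R$ vectors in $\mathbb R^n$ given by the coordinates of $\mathcal L_0^t\bar\beta$, $0\le t<\ell$. Form the orthogonal projector onto their span, and set to zero its columns of squared norm above $\mu$. Call the result $\Phi$, with columns $\Phi_i$.
   - **(b) Spectral step.** Form $M=\sum Y_{ij}\Phi_i\Phi_j^\top$, summed over $n$ new draws. Let $\Psi\in\mathbb R^{n\times R}$ hold its leading right singular vectors. Let $\Xi$ be $e^{-\Lambda^{3/2}}\sqrt n\,\Phi^\top\Psi$ with the entries outside $[-1,1]$ set to zero.
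   - **(c) Seeds.** Take a batch of intensity one. Each vertex $i$ picks a uniform index $a_i\in[R]$. It then picks a sign $b_i$ with mean $Y_{ij}\Xi_{j,a_i}$, where $j$ is its first partner, or with mean zero if it has none. Let $z_0=\sqrt R\,b\,\mathbf e_a$, where $(a,b)$ belong to the root and $\mathbf e_a$ is a standard basis vector.
   - **(d) Propagation.** Compute $z=\widehat{\mathcal L}^{\ell}z_0$. Replace $w$ by $(\widehat{\mathbb E}zz^\top)^{-1/2}z$, set to zero wherever its squared norm exceeds $k$. Replace $v$ by $(1-\sigma)v$.
3. **Embed.** Estimate $Y_{ij}$ by $\beta_1(\mathcal T_i)^\top w(\mathcal T_j)$ and subtract the added signs. Apply classical multidimensional scaling in dimension $r$, and project the points onto the unit ball. Call them $\hat p_i$.
4. **Refine.** Screen and prune the vertices, run a Gauss–Newton iteration with a fixed Jacobian, and trilaterate the remaining points, as specified in Appendix E.

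The empirical matrices that enter $\widehat{\mathcal L}$ and the whitening in (d) are rounded to the grid $n^{-10}\mathbb Z\cap[-n,n]$. The algorithm fails if a step is undefined.

### 3.1 Computational Considerations

Each tree has $e^{O(\Lambda^4)}=n^{o(1)}$ nodes, and all other steps are linear algebra of polynomial size. We count real arithmetic operations and treat singular value decompositions as polynomial-time primitives. Besides $G$, the algorithm uses one batch of intensity $\sigma\bar r$ and $O(\Lambda n)=o(\bar rn)$ further draws. With high probability the total is below $(1+0.9\varepsilon)\bar rn$. Only the final trilateration uses all revealed pairs.

## 4 Theoretical Analysis

Section 4.1 states the recovery guarantee. Section 4.2 states the property of the propagation operator on which it rests.

### 4.1 Recovery at the Degrees-of-Freedom Limit

Let $\Sigma=\frac1n\sum_ip_ip_i^\top$, and let $\kappa$ be its condition number, which is also that of the Gram matrix. The whitened points are $u_i=\Sigma^{-1/2}p_i$. Put $\delta=(\log n)^{-\gamma}$. For matrices, $\|\cdot\|$ denotes the spectral norm.

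**Definition 4.1.** A configuration is *$\gamma$-regular* if the following hold.

- **(R1)** $\kappa\le e^\Lambda$ and $\max_i\|u_i\|^2\le e^\Lambda$. In particular, $r\le e^\Lambda$.
- **(R2)** For each matrix $B$ with $\|B\|\le1$, at most $ne^{-1/\delta}$ indices satisfy $|u_i^\top Bu_i-\operatorname{Tr}B|>\delta(r+\log n)$.
- **(R3)** No hyperplane contains $r+1$ of the points, and no slab of width $e^{-\Lambda}$ contains more than $n/\Lambda$ of the $u_i$.

**Remark 4.2.** Conditions (R2) and (R3) are affinely invariant. The thin-shell condition (R2) is a deterministic version of the hypothesis of Bai and Zhou [BZ08] for the Marchenko–Pastur law. It is automatic when $\max_i\|u_i\|^2\le\frac12(\log n)^{1-\gamma}$.

Incoherence alone cannot replace (R2) and (R3). Points divided equally among the vertices of a simplex have $\|u_i\|^2=r$. Each of them needs a revealed distance within its own group, which takes order $rn\log n$ samples.

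**Theorem 4.3 (Recovery at oversampling factor $1+\varepsilon$).** *Fix $\varepsilon\in(0,1]$ and $\gamma\in(0,1/4]$. Uniformly over $\gamma$-regular configurations, Algorithm 1 reconstructs the configuration from the first $m_*$ distances with probability $1-o(1)$.*

*It reaches any relative accuracy $\xi\in(0,1)$ in $\operatorname{poly}(n,\log(1/\xi),\log(1/\chi))$ operations. Here $\chi$ is the least distance from a point to a hyperplane through $r$ others, divided by the diameter.*

**Corollary 4.4.** *There is an absolute constant $c>0$ with the following property. Let the points be independent samples from an unknown log-concave density whose dimension and covariance condition number are at most $\exp((\log n)^c)$. With probability $1-o(1)$, they are reconstructed from $m_*$ distances in $\operatorname{poly}(n,\log(1/\xi))$ operations. For large $n$, they are almost surely not determined by the first $\lfloor m_*/(1+2\varepsilon)\rfloor$ distances.*

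The corollary covers uniform samples from any convex body whose dimension and covariance lie in this range. The proofs are in Appendices E and F.

### 4.2 Unbiased Propagation with Sharp Variance

In Appendix B we write
$$Y=FJF^\top,\qquad F\in\mathbb R^{n\times R},\quad F^\top F=nI,\quad \|J\|\le1,$$
where $J$ is symmetric and $F$ has rows $f_i^\top$.

The *ideal tree* is the $k$-ary tree whose nodes carry independent uniform labels in $[n]$ and independent auxiliary marks, including $\zeta$. The expectation $\mathbb E$ and the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ of tree functions refer to it. We write $f$ for the row of $F$ at the root label, and $\mathcal L$ for $\widehat{\mathcal L}$ with $\mathbb E$ in place of $\widehat{\mathbb E}$. A quantity is *negligible* if it is at most $\exp(-\Lambda^5+O(\Lambda^4))$.

**Definition 4.5.** A random vector $\phi$ is *$(\Gamma,\pi)$-flat* if $\|\mathbb E\phi\phi^\top-\Gamma\|\le\sqrt\delta$ and, for every matrix $B$,
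$$\mathbb P\big(|\phi^\top B\phi-\operatorname{Tr}B\Gamma|>\sqrt\delta\,k\|B\|\big)\le\pi .$$
A tree function $w\in\mathbb R^R$ with $\|w\|^2\le k$ is a *$(v,\pi)$-regressor* if there are matrices $A$ and $V$, with $\|A\|\le1$ and $0\preceq V\preceq vI$, such that the following holds. For $e=Jf-Aw$, the vector $(w,e/\sqrt v)$ is $(\operatorname{diag}(I,V/v),\pi)$-flat.

Throughout, $e^{-O(\Lambda)}\le v\le1$, and $\pi\ge e^{-\Lambda^5}$ is negligible.

**Theorem 4.6.** *Let $w$ be a $(v,\pi)$-regressor. Every scalar tree function $g$ with $\|g\|_\infty\le e^{\Lambda^4}\|g\|_2$ satisfies*
$$\mathcal Lg=f^\top J\,\mathbb E[fg]+\mathcal Ng,$$
*where $\mathcal Ng$ has mean zero given the root label, and*
$$\sigma v\|g\|_2^2\le\|\mathcal Ng\|_2^2\le(1-8\sigma)v\|g\|_2^2 .$$
*Moreover, $\sum_j\omega_j^2\le(1-8\sigma)v$ outside an event of negligible probability, and $\mathbb E(y_1-w_1^\top\beta_1)^2\le kv$.*

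The first identity is exact. This lets us follow directions whose correlation with the current estimate is exponentially small in $\Lambda$, without any symmetry of the configuration. The proof is in Appendix C.

## 5 Conclusion

For a deterministic class of configurations that includes strongly anisotropic ones, $(1+\varepsilon)rn$ random distances and minimum degree $r+1$ suffice for efficient reconstruction. It remains open whether MatrixIRLS itself reaches this limit, and whether (R2) can be removed.

# Supplementary Material

## A Limitations

The results are asymptotic, and the exponent $c_0$ is small. Algorithm 1 is designed for the proof and has not been tested numerically. We assume exact distances and real arithmetic. Dimensions and condition numbers polynomial in $n$ are not covered. The degrees-of-freedom lower bound holds for almost every configuration, and we do not claim it for every regular one.

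## B Reduction to the Ideal Tree

We take $n$ large, and "w.h.p." means with probability $1-o(1)$. Exponents in $\Lambda^C$ and $k^C$ are absolute constants. Other constants may depend on $\varepsilon$ and $\gamma$. We choose $c_0$ so small that $\Lambda^C\delta^{1/4}\to0$ for the finitely many exponents that occur. All tree functions below are bounded by $e^{O(\Lambda^4)}$, so events of negligible probability contribute negligibly to expectations.

Besides the Hoeffding and Hanson–Wright inequalities, we use three standard bounds.

- **Matrix Chernoff** [Tro12]. Consider a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$, whose mean has spectrum in $[a_-,a_+]$. Then $\mathbb P(\lambda_{\min}\le a_-/2)\le Ne^{-a_-/(8b)}$. For $t\ge6a_+$, also $\mathbb P(\lambda_{\max}\ge t)\le N2^{-t/b}$.
- **Matrix Bernstein** [Tro12]. Let $X_t$ be independent $n\times n$ matrices of norm at most $b$, and let $\sum\mathbb EX_tX_t^\top$ and $\sum\mathbb EX_t^\top X_t$ have norm at most $s^2$. Then $\sum X_t$ is within $O(s\sqrt{\log n}+b\log n)$ of its mean with probability at least $1-n^{-2}$.
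- **Bounded differences on a set.** Let a function of $N$ independent variables be $b$-Lipschitz for the Hamming distance on a set $\mathcal G$. It has a $b$-Lipschitz extension with the same bounds. By McDiarmid's inequality, the probability that $\mathcal G$ occurs and the function differs from the mean of the extension by more than $t$ is at most $2e^{-2t^2/(Nb^2)}$.

### B.1 The Features

By (R3), the first draw has $\|u_i-u_j\|\ge e^{-\Lambda}/2$ w.h.p. After rescaling, (R1) then gives $\|p_i\|^2\le4e^{-6\Lambda}$ and $\Sigma\succeq\frac14e^{-12\Lambda}I$. In particular $|Y_{ij}|\le1$, and
$$\|p_i\|\le1,\qquad\Sigma\succeq I/K,\qquad\text{every slab of width }1/K\text{ contains at most }n/\Lambda\text{ points}.\tag2$$

The columns of $Y$ lie in the span of the coordinates of $(u_i)$, the constant vector, and $(\varsigma_i+3\|p_i\|^2)_i$. W.h.p., the projection of the last vector onto the span of the others has entries $o(1)$. Gram–Schmidt therefore gives $Y=FJF^\top$ with $f_i=(u_i,1,\varsigma_i+o(1))$ and $\|J\|=\|Y\|/n\le1$. We condition on these events.

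Since $\delta^2k\ge c\sqrt{\log n}$, condition (R2) and the Hoeffding and Hanson–Wright inequalities give, for $x=(f,\zeta)$ and every $B$,
$$\mathbb P\big(|x^\top Bx-\operatorname{Tr}B|>C\delta k\|B\|\big)\le e^{-\Lambda^5}.\tag3$$
Thus $f$ is $(I,e^{-\Lambda^5})$-flat. Also, the initial $w$ is a $(1,e^{-\Lambda^5})$-regressor, with $A=0$ and $V=J^2$.

### B.2 Reusing the Graph

Condition on everything before some Step 2(c). The pairs $(a_i,b_i)$ are then independent, and
$$\mathbb E[b_i\mid a_i]=\theta_{a_i}^\top f_i,\qquad\theta=(1-e^{-1})JF^\top\Xi/n,\tag4$$
where $\theta_a$ is the $a$-th column of $\theta$.

On an enlarged probability space we can therefore write $b_i=\operatorname{sign}(\theta_{a_i}^\top f_i-U_i)$. Here the $U_i$ are uniform on $[-1,1]$, and all the $a_i$ and $U_i$ are independent of each other and of the past. W.h.p., rounding $\theta$ to the grid changes no sign in any stage, so we treat $\theta$ as rounded. We include the variables $(a_i,U_i)$ of all stages among the marks. The marks are then independent and identically distributed, and independent of $G$.

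Every tree function formed by the algorithm is now a fixed function of labels and marks, indexed by a list of $n^{o(1)}$ grid numbers. There are $\exp(n^{o(1)})$ such lists. Expectations on the ideal tree are taken with the list held fixed. In particular,
$$\mathbb Ez_0z_0^\top=I,\qquad\mathbb Efz_0^\top=\theta/\sqrt R.\tag5$$

**Lemma B.1.** *For any fixed family of at most $\exp(n^{0.1})$ bounded tree functions, w.h.p. every member satisfies $|\widehat{\mathbb E}g-\mathbb Eg|\le n^{-c}\|g\|_\infty$.*

*Proof.* Explore $G$ from a uniform vertex to depth $s_*\ell+1=O(\Lambda^3)$. Up to total variation $n^{-1+o(1)}$, this gives a Galton–Watson tree with Poisson$((2+\varepsilon)\bar r)$ offspring and independent uniform labels. A node has at most $k$ children with probability at most $e^{-c\bar r}\le n^{-c'}$. The mean of $\widehat{\mathbb E}g$ is thus within $n^{-c}\|g\|_\infty$ of $\mathbb Eg$.

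The partner lists, priorities and marks of the $n$ vertices are independent. All degrees are at most $C\bar r$ with probability at least $1-n^{-2}$. On that event, $n\widehat{\mathbb E}g$ is $n^{o(1)}\|g\|_\infty$-Lipschitz in the vertex data. Apply bounded differences with $t=n^{3/4}\|g\|_\infty$ and take a union bound. ∎

We apply the lemma once, to all possible lists and to all functions whose averages are used below. It therefore holds for the list that the algorithm actually produces.

## C Properties of the Propagation Operator

Suppose that $\phi$ has dimension at most $k$, that $\mathbb E\phi\phi^\top\preceq2I$, and that $\mathbb P(\|\phi\|^2>2k)\le\pi'$. Truncation and matrix Chernoff show that a matrix whose rows are at most $k$ independent copies of $\phi$ has
$$\text{norm at most }\Lambda^3\sqrt k,\quad\text{except with probability }k\pi'+e^{-\Lambda^5}.\tag6$$

**Lemma C.1.** *Let $w\in\mathbb R^R$ be $(I,\pi)$-flat with $\|w\|\le K$. Let $W$ have $k$ independent copies of $w$ as rows, and let $S=W^\top W$. Except with probability $k^C\pi$,*
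$$\Lambda^{-C}kI\preceq S\preceq\Lambda^6kI,$$
*the same holds after deleting any one or two rows, and every leverage $\tau_j=w_j^\top S^{-1}w_j$ equals $R/k+o(1)$.*

*Proof.* The upper bound is (6). For the lower bound, fix the rows to be deleted, and let $W$ stand for the rest. Put $a=\lceil k/\Lambda^6\rceil$, and let $W_0$ consist of the first $(R-a)_+$ rows.

By flatness, each row of $W_0$ has squared distance at least $a/2$ from the span of its other rows. The sum of the inverse squared singular values of $W_0$ equals the sum of the inverses of these squared distances [TV10]. It is therefore at most $2k/a$. Hence the eigenvectors of $W_0^\top W_0$ with eigenvalue at most $a^2/k$ span a space $\mathcal S$ of dimension at most $3a$.

At least $k/3$ rows remain, and they are independent of $\mathcal S$. Except with probability $\pi$ each, their projections onto $\mathcal S$ have squared norm at most $4a$. Truncation and matrix Chernoff give $\|Wx\|^2\ge k\|x\|^2/10$ on $\mathcal S$, with additional failure probability $Re^{-c\Lambda^6}$. For $x=x_{\mathcal S}+x_\perp$ we now have
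$$\|Wx\|\ge\Lambda^{-6}\sqrt k\,\|x_\perp\|,\qquad\|Wx\|\ge\sqrt{k/10}\,\|x_{\mathcal S}\|-\Lambda^3\sqrt k\,\|x_\perp\|.$$
Together these give $\|Wx\|\ge c\Lambda^{-9}\sqrt k\,\|x\|$.

Let $S_j=S-w_jw_j^\top$. Flatness and a rank-one perturbation give
$$\frac{\tau_j}{1-\tau_j}=w_j^\top S_j^{-1}w_j=\operatorname{Tr}S_j^{-1}+o(1)=\operatorname{Tr}S^{-1}+o(1).$$
The leverages thus agree up to $o(1)$, and their sum is $R$. ∎

Now let $w$ be a $(v,\pi)$-regressor. Let $W$ and $E$ have the rows $w_j^\top$ and $e_j^\top$ of the children. Define
$$N=S^{-1}W^\top E,\qquad\Pi=I-WS^{-1}W^\top,$$
and let $N_j$ be the version of $N$ with row $j$ deleted.

The residual $y_j-w_j^\top\beta_j$ is linear in the root feature. We write it as $q_j^\top f$, where $q_j$ depends only on the children, and we let $Q$ have rows $q_j^\top$. On the event of Lemma C.1, the leave-one-out formulas for least squares read
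$$q_j=e_j-N_j^\top w_j,\qquad Q=(\operatorname{diag}\Pi)^{-1}\Pi E,\qquad N-N_j=S^{-1}w_jq_j^\top.\tag7$$
Call the children *good* if this event holds and $\|E\|\le\Lambda^3\sqrt{kv}$. In that case $N$, $N_j$ and $Q/\sqrt k$ have norm at most $\Lambda^C\sqrt v$.

### C.1 Proof of Theorem 4.6

**The residuals.** The matrix $N_j$ is independent of child $j$, and $N-N_j$ has rank one. Outside an event of negligible probability, flatness therefore gives, for all $j$,
$$\|q_j\|^2=\operatorname{Tr}V+\|N\|_F^2+o(kv),\qquad\langle e_j,q_j\rangle=\operatorname{Tr}V+o(kv).$$
The identity $\|\Pi E\|_F^2=\langle E,\Pi E\rangle$ says that
$$\sum_j(1-\tau_j)^2\|q_j\|^2=\sum_j(1-\tau_j)\langle e_j,q_j\rangle .$$
Using $\operatorname{Tr}V\le Rv$ and (1), we obtain
$$\|q_j\|^2=\frac{\operatorname{Tr}V}{1-R/k}+o(kv)\le(1-10\sigma+o(1))kv.\tag8$$
This proves $\mathbb E(y_1-w_1^\top\beta_1)^2=\mathbb E\|q_1\|^2\le kv$.

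By (3), $\|Qf\|^2=\|Q\|_F^2+o(k^2v)$. Hoeffding's inequality shows that the cross term involving $\zeta$ in $\sum_j\omega_j^2$ is $o(v)$. Hence $\sum_j\omega_j^2\le(1-9\sigma+o(1))v$ outside an event of negligible probability.

**The mean.** Let $\mathbb E_j$ integrate over the subtree of child $j$. Since $\beta_j$ does not depend on that subtree,
$$\mathbb E_j[g_j(y_j-w_j^\top\beta_j)]+\mathbb E[gw^\top]\beta_j=f^\top J\,\mathbb E[fg].$$
Consequently
$$\mathcal Ng=\frac1k\sum_j\psi_j^\top f+\sqrt{\frac{\sigma v}k}\sum_j\zeta_jg_j,\qquad\psi_j=(1-\mathbb E_j)(g_jq_j).\tag9$$
Both terms have mean zero given the root label, and they are uncorrelated. The second has variance $\sigma v\|g\|_2^2$, which proves the lower bound.

**The variance.** Since $\mathbb Eff^\top=I$, the first term in (9) has variance
$$\frac1k\mathbb E\|\psi_1\|^2+\frac{k-1}k\mathbb E\langle\psi_1,\psi_2\rangle.$$
By (8), the first summand is at most $(1-10\sigma+o(1))v\|g\|_2^2$. It remains to show that the second is $o(v)\|g\|_2^2$.

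Condition on children $3,\dots,k$, and let $S'$ and $N'$ be computed from them. We may assume $S'\succeq\Lambda^{-C}kI$ and $\|N'\|\le\Lambda^C\sqrt v$. Put $\tilde q_i=e_i-N'^\top w_i$ and $t_{ij}=w_i^\top S'^{-1}w_j$. Adding one row to the regression gives
$$g_1q_1=g_1\tilde q_1-X_{12},\qquad g_2q_2=g_2\tilde q_2-X_{21},\qquad X_{ij}=\frac{g_it_{ij}\tilde q_j}{1+t_{jj}}.$$
The projection $(1-\mathbb E_1)(1-\mathbb E_2)$ annihilates functions of one child. Thus
$$\mathbb E\langle\psi_1,\psi_2\rangle=\mathbb E\langle(1-\mathbb E_1)(1-\mathbb E_2)X_{12},X_{21}\rangle.$$
Introduce independent copies $1'$ and $2'$ of the children. The right side is a signed sum of four terms $\mathbb E\langle X_{ab},X_{21}\rangle$, with $a\in\{1,1'\}$ and $b\in\{2,2'\}$.

Each term contains the inner product of the independent vectors $\tilde q_b$ and $\tilde q_1$. Flatness with a rank-one matrix bounds it by $\Lambda^C\delta^{1/4}kv$, outside an event of negligible probability. By Cauchy–Schwarz, the product of the other factors has expected absolute value at most
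$$\mathbb E[g_1^2t_{12}^2]\le2k\|S'^{-1}\|^2\|g\|_2^2\le\Lambda^C\|g\|_2^2/k.$$
Each term is therefore $o(v)\|g\|_2^2$. ∎

### C.2 Propagation Restores Flatness

The next lemma ensures that the precision in Definition 4.5 does not deteriorate from stage to stage.

**Lemma C.2.** *Let $w$ be a $(v,\pi)$-regressor. Let the tree function $z\in\mathbb R^R$ satisfy $\mathbb Ezz^\top=I$, $\|z\|\le e^{\Lambda^4}$ and $\mathbb P(\|z\|^2>k)\le\pi'$, with $\pi'$ negligible. Let $\phi$ be a fixed linear image of $(f,\mathcal Lz)$ with $\Gamma=\mathbb E\phi\phi^\top\preceq I$. Then for every $B$,*
$$\mathbb P\big(|\phi^\top B\phi-\operatorname{Tr}B\Gamma|>\tfrac12\sqrt\delta\,k\|B\|\big)\le k\pi'+k^C\pi .$$

*Proof.* Take $\|B\|=1$. Write $\phi=A_1f+A_2\mathcal Nz/\sqrt v$. Theorem 4.6 gives $A_1A_1^\top+\sigma A_2A_2^\top\preceq\Gamma$, so both matrices have bounded norm.

Let $Z$ have the values of $z$ at the children as rows. Let $\mathcal G$ be the event that the children are good and $\|Z\|\le\Lambda^3\sqrt k$. Its complement has probability at most $k\pi'+k^C\pi$. On $\mathcal G$, (7) and (9) give
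$$\mathcal Nz=\Big(\tfrac1kZ^\top Q-\mathbb E[ze^\top]+\mathbb E[zw^\top]\big(N-\tfrac1kS^{-1}W^\top Q\big)\Big)f+\sqrt{\sigma v/k}\;Z^\top\zeta .$$
Thus $\phi=H(f,\zeta)$ for a matrix $H$ that depends only on the children. It is a fixed polynomial expression in bounded constant matrices and in
$$W/\sqrt k,\quad Z/\sqrt k,\quad E/\sqrt{kv},\quad kS^{-1},\quad\Pi,\quad(\operatorname{diag}\Pi)^{-1}.$$

Each of these has norm at most $\Lambda^C$ on $\mathcal G$. Compare two outcomes in $\mathcal G$ that differ in $t$ children. The first five matrices change by rank $O(t)$, and hence by at most $\Lambda^Ct$ in nuclear norm. The same nuclear norm bound holds for the last, because taking the diagonal contracts this norm and $\Pi_{jj}\ge1/3$. It follows that $\operatorname{Tr}H^\top BH$ is $\Lambda^C$-Lipschitz on $\mathcal G$.

By bounded differences, this trace is within $\Lambda^C\delta k$ of a constant, except with additional probability $2e^{-2\delta^2k}$. By (3), $\phi^\top B\phi$ is within $\Lambda^C\delta k$ of the trace. The exceptional events have negligible probability, so the constant is within $\Lambda^C\delta k$ of the mean $\operatorname{Tr}B\Gamma$. Finally, $\Lambda^C\delta=o(\sqrt\delta)$. ∎

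## D Proof of Approximate Recovery

Consider a stage that starts with a $(v,\pi)$-regressor. Put
$$\nu_0=(1-8\sigma)v,\qquad\nu_1=(1-4\sigma)v,\qquad\nu_2=(1-2\sigma)v.$$
Let $\mathcal E$ be the span of the eigenvectors of $J$ whose squared eigenvalue is at least $\nu_1$.

Since $\|\beta_j\|\le\sqrt k$, we have $\|\mathcal Lg\|_\infty\le4k\|g\|_\infty$. Also $\|\mathcal Lg\|_2\ge\sqrt{\sigma v}\,\|g\|_2$. The ratio of the two norms thus grows by at most $e^{O(\Lambda^3)}$ in $\ell$ steps. Hence Theorem 4.6 applies to the first $\ell$ iterates of any linear function of $f$ or of $z_0$.

**Lemma D.1 (The seeds see all of $\mathcal E$).** *Assume the conclusion of Lemma B.1. Outside an event of probability $n^{-2}$, the matrix in (4) satisfies $\|\theta^\top x\|\ge e^{-2\Lambda^{3/2}}\|x\|$ for all $x\in\mathcal E$.*

*Proof.* In this proof, $\approx$ means equality up to $e^{-c\ell}$ in norm. Such errors absorb factors $e^{O(\Lambda)}$.

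Theorem 4.6, a union bound over the tree and Lemma B.1 give $\|T\|_F^2\le2\mu^4n$. The search space therefore has dimension at most $3\mu^2n$, and at most $3\mu n$ columns of its projector are set to zero.

Let $x\in\mathcal E$ belong to a fixed orthonormal eigenbasis of $J$, with eigenvalue $\lambda$. For the analysis only, consider $g=\lambda^{-\ell}\mathcal L^\ell(x^\top f)$. Theorem 4.6 gives
$$\mathbb E[fg]=x,\qquad\|g\|_2^2\le\sum_{t\ge0}(\nu_0/\nu_1)^t\le C .$$
The difference $\mathcal L^\ell(x^\top f)-\mathcal L_0^\ell(x^\top f)$ is a linear combination of the coordinates of $\mathcal L_0^t\bar\beta$, $t<\ell$. So the vector $\mathbf g=(g(\mathcal T_i))_i$ equals $(\sqrt{\nu_1}/\lambda)^\ell\,TFx$ plus an element of the search space. Its distance from that space is at most $\mu\sqrt n$.

Put $\tilde F=\Phi F/\sqrt n$, so that $\|\tilde F\|\le1$. Lemma B.1 and the bound $\|f_i\|^2\le K$ on the deleted coordinates give $\tilde F^\top\mathbf g/\sqrt n\approx x$. By linearity, every unit $x\in\mathcal E$ has a vector $g_x\in\mathbb R^n$ with
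$$\|g_x\|\le C\sqrt R,\qquad\tilde F^\top g_x\approx x .$$

Given the past, $M$ has mean $\tilde FJ\tilde F^\top$. Matrix Bernstein applies with $b=s^2=\mu$, because $\|\Phi_i\|^2\le\mu$ and $\|\Phi\|\le1$. Thus $M\approx\tilde FJ\tilde F^\top$. The latter matrix has rank at most $R$, so $\tilde FJ\tilde F^\top\approx\tilde FJ\tilde F^\top\Psi\Psi^\top$.

For a unit $x\in\mathcal E$, put $x'=Jx/\|Jx\|\in\mathcal E$. Then
$$\sqrt{\nu_1}\le x^\top Jx'\approx g_x^\top\tilde FJ\tilde F^\top g_{x'}\approx x^\top J\tilde F^\top\Psi\Psi^\top g_{x'}.$$
Therefore $\|\Psi^\top\tilde FJx\|\ge c\sqrt{v/R}=e^{-O(\Lambda)}$.

The columns of $\sqrt n\,\Phi^\top\Psi$ have squared norm at most $n$. Removing their entries of modulus above $e^{\Lambda^{3/2}}$ changes the product with $F^\top/n$ by at most $e^{O(\Lambda)-\Lambda^{3/2}}$. Substituting in (4) finishes the proof. ∎

**Lemma D.2 (One stage).** *Given the conclusions of Lemmas B.1 and D.1, the stage ends with a $((1-\sigma)v,\,k^{\ell+C}\pi)$-regressor.*

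*Proof.* Let $z_t=\mathcal L^tz_0$. We first show that $z_\ell$ predicts $Jf$.

Fix a unit vector $x$, and work in an eigenbasis of $J$ with eigenvalues $\lambda_a$. Define $x^0\in\mathcal E$ by
$$x^0_a=\lambda_a^{1-\ell}(1-\nu_2/\lambda_a^2)\,x_a\quad\text{if }\lambda_a^2>\nu_2,\qquad x_a^0=0\quad\text{otherwise}.$$
By (5) and Lemma D.1, some linear function $g$ of $z_0$ satisfies
$$\mathbb E[fg]=x^0+x^\perp,\qquad x^\perp\perp\mathcal E,\qquad\|x^\perp\|\le\|g\|_2\le e^{3\Lambda^{3/2}}\nu_2^{-\ell/2}.$$
Iterating Theorem 4.6 gives
$$\|\mathcal L^\ell g-x^\top Jf\|_2^2\le\|J^\ell(x^0+x^\perp)-Jx\|^2+\sum_{t=1}^{\ell-1}\nu_0^t\|J^{\ell-t}(x^0+x^\perp)\|^2+\nu_0^\ell\|g\|_2^2 .$$
The last term and the contributions of $x^\perp$ total at most $e^{-c\ell}$, because $\nu_1/\nu_2$ is a constant less than one.

In the rest, a coordinate with $\lambda_a^2\le\nu_2$ contributes $\lambda_a^2x_a^2\le\nu_2x_a^2$. Any other coordinate contributes at most
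$$x_a^2\Big[\frac{\nu_2^2}{\lambda_a^2}+\lambda_a^2\Big(1-\frac{\nu_2}{\lambda_a^2}\Big)^2\sum_{t\ge1}\Big(\frac{\nu_2}{\lambda_a^2}\Big)^t\Big]=\nu_2x_a^2 .$$
The best linear prediction of $Jf$ from $z_\ell$ therefore has an error whose second moment matrix satisfies
$$V'\preceq(\nu_2+e^{-c\ell})I\preceq v'I,\qquad v'=(1-\sigma)v.$$

We next verify flatness. Since $\mathbb Ez_tz_t^\top\succeq(\sigma v)^tI$, the whitened vector $z_t^\circ=(\mathbb Ez_tz_t^\top)^{-1/2}z_t$ is bounded by $e^{O(\Lambda^3)}$. Start from $\|z_0\|^2=R$, and apply Lemma C.2 repeatedly with $B=I$. This gives $\mathbb P(\|z_t^\circ\|^2>2k/3)\le k^{t+C}\pi$.

Put $A'=J\,\mathbb E[fz_\ell^{\circ\top}]$, so that $\|A'\|\le1$. The vector
$$\big(z_\ell^\circ,\ (Jf-A'z_\ell^\circ)/\sqrt{v'}\big)$$
has second moment $\operatorname{diag}(I,V'/v')$ and is a linear image of $(f,\mathcal Lz_{\ell-1}^\circ)$. So Lemma C.2 applies to it.

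The algorithm uses rounded empirical moments in place of exact ones. By Lemma B.1 and induction on $t$, this changes $z_t$ and $z_\ell^\circ$ by at most $n^{-c}e^{O(\Lambda^3)}$, uniformly on the ideal tree. The final truncation acts with probability at most $k^{\ell+C}\pi$. Both changes fit in the margin between Lemma C.2 and Definition 4.5. ∎

**Proposition D.3.** *Let $\eta=K^{-10}$. W.h.p., after an orthogonal transformation of the true points, $\|\hat p_i-p_i\|\le\eta$ for all but $\eta n$ indices.*

*Proof.* Apply Lemma D.2 in each stage. The exceptional probability stays below $k^{s_*(\ell+C)}e^{-\Lambda^5}$, which is negligible. At the end, $v\le K^{-70}$.

The mean squared entrywise error in Step 3 is a polynomial in the empirical second moments of $(\beta_1,w,f)$. By Lemma B.1, it is within $n^{-c}$ of its value for two independent ideal trees. Since $\beta_1$ is independent of child 1, that value is $\mathbb E(y_1-w_1^\top\beta_1)^2\le kv$.

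Let $P$ and $\hat P$ be the true and embedded coordinate matrices. Double centering, followed by the best positive semidefinite approximation of rank $r$, gives $\|\hat P^\top\hat P-P^\top P\|_F\le K^{-34}n$. By the Powers–Størmer inequality,
$$\min_{O^\top O=I}\|\hat P-OP\|_F^2\le\|\hat P^\top\hat P-P^\top P\|_*\le\eta^3n,$$
where $\|\cdot\|_*$ is the nuclear norm. Projection onto the unit ball does not increase the error. Markov's inequality completes the proof. ∎

## E Proof of Exact Recovery

Let $\Omega_*$ be the graph of the first $m_*$ pairs.

**Lemma E.1.** *W.h.p., $m_*\ge(1+0.9\varepsilon)\bar rn$, and every nonempty vertex set $B$ with $|B|\le n/K^3$ has the following properties in $\Omega_*$.*

1. *It spans at most $2|B|$ edges.*
2. *Some vertex of $B$ has at least $r+1$ neighbors outside $B$.*

*Proof.* Order the pairs by independent uniform variables in $[0,1]$. Let $G_\pm$ consist of the pairs below $\alpha_\pm$, where
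$$\alpha_+=20(r+\log n)/n,\qquad\mathbb P(\operatorname{Bin}(n-1,\alpha_-)\le r)=n^{-0.9}.$$
The second moment method shows that $G_-$ has a vertex of degree at most $r$ w.h.p. Together with Chernoff's bound, this gives $G_-\subset\Omega_*\subset G_+$ w.h.p. Since $n\alpha_-\ge0.89\log n$, we get $m_*\ge0.4n\log n$. The first assertion follows from this and $m_*\ge(1+\varepsilon)rn$.

The expected number of sets of size $s$ with more than $2s$ edges in $G_+$ is at most $(CK^2s/n)^s$. Summing over $s\le n/K^3$ proves property 1.

Call a vertex *low* if its degree in $G_-$ is at most $r+8$. This has probability $n^{-0.9+o(1)}$. The expected number of low pairs within distance two in $G_+$ is at most $n^2(\alpha_++n\alpha_+^2)n^{-1.8+o(1)}=o(1)$.

Suppose that $B$ violates property 2. Each low vertex of $B$ has a neighbor in $B$, since $m_*\ge m_{\deg}$. These neighbors are distinct and not low. At least half of $B$ is therefore not low, and each such vertex has at least nine neighbors in $B$. Then $B$ spans at least $9|B|/4$ edges, contradicting property 1. ∎

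In particular, w.h.p. all distances used by the algorithm belong to $\Omega_*$. We now specify and analyze Step 4. Write $d_{ij}=\hat p_i-\hat p_j$.

### E.1 Screening and Pruning

Take a batch of intensity $\lambda=\sigma\bar r$. *Accept* $i$ if at least $\lambda/2$ of its partners $j$ satisfy $|\|d_{ij}\|^2-D_{ij}|\le8\eta$.

A pair passes this test when both errors are at most $\eta$. So w.h.p. all but $2\eta n$ vertices are accepted.

Suppose instead that $\|\hat p_i-p_i\|>30K\eta$. A partner with error at most $\eta$ can pass only if
$$\big|\|\hat p_i-p_j\|^2-\|p_i-p_j\|^2\big|\le12\eta.$$
This confines $p_j$ to a slab of width $1/K$. By (2), the number of passing partners is Poisson with mean at most $2\lambda/\Lambda$. Vertex $i$ is thus accepted with probability at most $(4e/\Lambda)^{\lambda/2}=o(1/n)$. Hence w.h.p. **every** accepted vertex has error at most $30K\eta$.

Take the subgraph of $G$ induced by the accepted vertices that lie on no cycle of length at most $2\ell+4$. Loops and double edges count as cycles. Repeatedly delete an edge $ij$ if, in the current graph, the following fails in either orientation:
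$$S_{ij}:=\sum_{l\sim i,\ l\ne j}d_{il}d_{il}^\top\succeq I/K,\qquad d_{ij}^\top S_{ij}^{-1}d_{ij}\le1-\sigma.\tag{10}$$
Let $H$ be the remaining graph, and $U$ its set of non-isolated vertices.

**Lemma E.2.** *W.h.p., $|U|\ge n-n/K^3$.*

*Proof.* Up to a negligible error, a uniform vertex $i$ has between $k+3$ and $Ck$ neighbors, with independent uniform labels. Delete at most three of them, and choose a remaining neighbor $j$. Apply Lemma C.1, with $w=f$, to $j$ and the first $k-1$ other remaining neighbors. A union bound covers all these choices. Call $i$ *sound* if its degree is in this range and all these conclusions hold. The expected fraction of unsound vertices is negligible.

The column space of the matrix with rows $p_l-p_i$ lies in that of the matrix with rows $f_l$. Its leverages are therefore no larger. By (1) and (2), a sound vertex that loses at most three neighbors satisfies (10) for the true points, with the stronger bounds $2I/K$ and $1-9\sigma$. It then satisfies (10) for the estimates, provided that it and its remaining neighbors are accepted.

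Let $B_0$ consist of the vertices that are rejected, unsound, or on a short cycle. The expected number of vertices on short cycles is $n^{o(1)}$, so $|B_0|\le3\eta n$ w.h.p. Repeatedly add to this set a vertex that has at least four neighbors in it. By Lemma E.1(1), at most $|B_0|$ vertices are added.

The remaining vertices induce a graph that satisfies (10) everywhere. For a given edge, (10) is preserved when other edges are added. So pruning deletes no edge of this graph. ∎

### E.2 Quantitative Rigidity

Take $n$ new draws, and let $H'$ consist of those with both ends in $U$. All degrees in $H\cup H'$ are $O(k)$ w.h.p.

For $h=(h_i)_{i\in U}$ with $h_i\in\mathbb R^r$, define $(\mathcal Rh)_{ij}=\langle d_{ij},h_i-h_j\rangle$ on $H\cup H'$. Write $\mathcal R_H$ and $\mathcal R_{H'}$ for the two parts of $\mathcal R$. Let $\mathcal M$ be the space of infinitesimal isometries of $(\hat p_i)_{i\in U}$. It lies in the kernel of $\mathcal R$. We have $h\perp\mathcal M$ exactly when $\sum h_i=0$ and $\sum h_i\hat p_i^\top$ is symmetric.

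**Lemma E.3.** *W.h.p., $\|\mathcal Rh\|\ge K^{-5}\|h\|$ for all $h\perp\mathcal M$.*

*Proof.* Fix $i\in U$. Its ball of radius $\ell+1$ in $H$ is a tree. Let $a_t^2$ be the sum of $\langle d_{jl},h_j\rangle^2$ over nodes $j$ at depth $t-1$ and their children $l$. By (10),
$$\langle d_{jl},h_l\rangle^2\le(1-\sigma)\,h_l^\top S_{lj}h_l .$$
The triangle inequality then gives $a_t\le\|\mathcal R_Hh\|+\sqrt{1-\sigma}\,a_{t+1}$. Also $\|h_i\|\le\sqrt K\,a_1$ and $a_{\ell+1}\le C\sqrt k\,\|h\|$. Hence
$$\|h_i\|\le C\sqrt K\,\|\mathcal R_Hh\|+e^{-c\ell}\|h\|.\tag{11}$$
Let $\mathcal S$ be the span of the eigenvectors of $\mathcal R_H^\top\mathcal R_H$ in $\mathcal M^\perp$ with eigenvalue at most $K^{-6}$. By (11), every unit $h\in\mathcal S$ has $\max_i\|h_i\|\le CK^{-5/2}$.

Next consider all pairs in $U$. Let $\bar P$ be the centered $r\times|U|$ matrix of the $\hat p_i$. By (2) and Lemma E.2, $\bar P\bar P^\top\succeq nI/(2K)$. View $h\perp\mathcal M$ as a matrix of the same size. Double centering the array $\langle d_{ij},h_i-h_j\rangle$ gives $-(\bar P^\top h+h^\top\bar P)$. Since $\bar Ph^\top$ is symmetric,
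$$\sum_{i,j\in U}\langle d_{ij},h_i-h_j\rangle^2\ge\|\bar P^\top h+h^\top\bar P\|_F^2\ge2\|\bar P^\top h\|_F^2\ge\frac nK\|h\|^2 .$$

On $\mathcal S$, the form $\mathcal R_{H'}^\top\mathcal R_{H'}$ thus has mean at least $I/K$, and its independent summands have norm at most $CK^{-5}$. Matrix Chernoff gives $\|\mathcal R_{H'}h\|\ge\|h\|/\sqrt{2K}$ on $\mathcal S$ w.h.p.

For $h=h_{\mathcal S}+h_\perp$ in $\mathcal M^\perp$, we conclude that
$$\|h_\perp\|\le K^3\|\mathcal R_Hh\|,\qquad\|h_{\mathcal S}\|\le\sqrt{2K}\big(\|\mathcal R_{H'}h\|+C\sqrt k\,\|h_\perp\|\big).$$
These two bounds prove the lemma. ∎

### E.3 Proof of Theorem 4.3

Choose $h^*$ so that $(\hat p_i+h_i^*)_{i\in U}$ is the isometric copy of $(p_i)_{i\in U}$ closest to the estimates in the least squares sense. First-order optimality gives $h^*\perp\mathcal M$, and screening gives $\|h^*\|\le30K\eta\sqrt n$.

The difference $\hat p_i+h_i^*-p_i$ is an affine function of $p_i$, with total $\ell_2$ norm at most $60K\eta\sqrt n$. Moreover, $\sum_{i\in U}(p_i,1)(p_i,1)^\top\succeq nI/(2K)$. It follows that $\max_i\|h_i^*\|\le K^2\eta=K^{-8}$.

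On $H\cup H'$, put $b_{ij}=D_{ij}-\|d_{ij}\|^2$ and $\mathcal Q(h)_{ij}=\|h_i-h_j\|^2$. Then $b=2\mathcal Rh^*+\mathcal Q(h^*)$. Starting from zero, iterate
$$h\leftarrow\operatorname{clip}\big(\tfrac12\mathcal R^+(b-\mathcal Q(h))\big),$$
where $\mathcal R^+$ is the pseudoinverse and clip projects each $h_i$ onto the ball of radius $K^{-8}$.

By Lemma E.3, this map fixes $h^*$. Its Lipschitz constant on the product of the balls is at most $CK^5K^{-8}\sqrt k\le1/2$. The iterates therefore converge geometrically to $h^*$.

Finally, repeatedly locate a vertex that has $r+1$ already located neighbors in $\Omega_*$. By (R3), subtracting the distance equations gives a nonsingular linear system. Lemmas E.1(2) and E.2 show that this process reaches every vertex. Each step magnifies a sufficiently small error by at most $(2r/\chi)^{O(1)}$. Thus $O(n\log(2r/\chi)+\log(1/\xi))$ iterations suffice. ∎

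## F Proof of Corollary 4.4

Take $\gamma=1/10$ and $c<c_0\gamma$. Let $x$ have the given law, centered and whitened by its population covariance. Lee and Vempala [LV24] proved that its Cheeger constant is at least a constant times $r^{-1/4}$. Every 1-Lipschitz function $\varphi$ therefore satisfies
$$\mathbb P(|\varphi(x)-\mathbb E\varphi(x)|\ge t)\le C\exp(-c'tr^{-1/4}).$$
For $0\preceq B\preceq I$, apply this to $\varphi(x)=\|B^{1/2}x\|$, with $t$ a small multiple of $\delta\sqrt{r+\log n}$. Split the symmetric part of a general $B$ into its positive and negative parts. For $\|B\|\le1$, we obtain
$$\mathbb P\big(|x^\top Bx-\operatorname{Tr}B|>\tfrac12\delta(r+\log n)\big)\le C\exp(-c'(\log n)^{0.15}).$$

These events, and the slabs, form classes of VC dimension $O(r^2)$. W.h.p., their empirical frequencies are uniformly within $n^{-1/3}$ of their probabilities. One-dimensional marginals of $x$ have density at most one, which bounds the mass of slabs.

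All whitened samples have norm $O(\sqrt r\log n)$ w.h.p. By Chebyshev's inequality, empirical centering and whitening move them by at most $n^{-1/4}$, up to an orthogonal transformation. Hence (R1)–(R3) hold w.h.p.

The marginal density bound and a union bound over $(r+1)$-tuples give $\log(1/\chi)=O(r\log n)$ w.h.p. Theorem 4.3 now gives the first assertion. The second follows from the two obstructions in Section 1, since the law has a density and $r=o(n)$. ∎
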